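# Estimating Fidelity to a Reference State Revealed after the Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples of an unknown quantum state are needed to estimate its fidelity to a rank-$r$ reference state, if the reference is revealed only after all samples have been measured? For additive error $\varepsilon\le c/\log(2r)$, we show that the answer is $\Theta\big(r^2/(\varepsilon\log (2r))^{8/3}\big)$ in every sufficiently large dimension. In contrast, $O(r^2/\varepsilon^2)$ samples suffice when the reference is known in advance (Wang, 2026). When the unknown state has rank at most $s$, we also determine the sample complexity up to a constant factor, improving an upper bound of Lee and Jo (2026). As an application, we obtain tolerant certification against mixed target states that are named after the experiment.

## 1 Introduction

The fidelity [Uhl76, Joz94] of two $d$-dimensional quantum states,
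$$\mathrm F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,$$
is the usual figure of merit for comparing a prepared state $\rho$ with a reference state $\sigma$. Wang [Wan26a] showed that $O(r^2/\varepsilon^2)$ samples of $\rho$ suffice to estimate it to within additive error $\varepsilon$ when $\sigma$ is known and has rank $r$. The dimension is absent from this bound because the algorithm first filters every sample through the support of $\sigma$.

This filtration requires the reference at the time of the experiment. One may instead want to compare stored data with a model proposed later, or with many different models. We ask how much this costs. Two lines of work are relevant.

- **Known references.** Lee and Jo [LJ26] gave the bound $O(m^2/\varepsilon^2)$, where $m$ is the smaller of the two ranks. Nearly matching lower bounds appear in [LJ26, Wan26b]; the latter is $\Omega(m^2/(\varepsilon\log m)^2)$ for $\varepsilon=O(1/\log m)$. Lowe and Tan [LT26] treated two unknown states of low rank. For $\rho$ of rank at most $s$, the measurement in [LJ26, Theorem 1.1] does not use $\sigma$ and needs $O(sm/\varepsilon^2)$ samples. For general $\rho$, this becomes $O(dr/\varepsilon^2)$.

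- **Classical shadows.** These predict *linear* functionals $\operatorname{tr}(O\rho)$ that are chosen after the measurement [HKP20]. With joint measurements, their sample complexity at constant confidence is settled by [GPS24, PSW25, PSTW25, Sve26]. They apply to a pure reference, for which $\mathrm F^2$ is linear in $\rho$. In that case [HKP20] gives $O(1/\varepsilon^4)$ samples, and $O(1/\varepsilon^{8/3})$ can be read off from the second-moment formula in [PSW25, Theorem 1.4]. The fidelity to a mixed reference is not a function of a single expectation value.

### 1.1 Main results

**Problem 1** (Estimating fidelity to a late reference)**.** Choose a joint measurement on samples of $\rho$, with classical outcome $y$, and a classical estimator $\widehat{\mathrm F}(y,\sigma)$. The measurement may depend on $d,r,s,\varepsilon$, but not on $\sigma$. For every pair of states with $\operatorname{rank}\sigma\le r$ and $\operatorname{rank}\rho\le s$, we require $|\widehat{\mathrm F}(y,\sigma)-\mathrm F(\rho,\sigma)|\le\varepsilon$ with probability at least $2/3$.

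Our first result makes no assumption on $\rho$, that is, $s=d$. Logarithms are to base $2$, and $c,C>0$ denote universal constants.

**Theorem 1.1** (Low-rank late reference, from Theorems 3.1 and 4.1)**.** *Let $\varepsilon\le c/\log(2r)$. In every dimension, the fidelity of an arbitrary state to a late reference of rank at most $r$ can be estimated using*
$$O\left(\frac{r^2}{(\varepsilon\log(2r))^{8/3}}\right)$$
*samples. This is optimal up to a constant factor whenever $d\ge Cr/\varepsilon^2$.*

Thus a dimension-free bound survives without the filtration, but the exponent of $1/\varepsilon$ rises from $2$ to exactly $8/3$. To our knowledge, the upper bound is new for mixed references, and the lower bound is new even for pure ones. The measurement depends only on $d$ and the sample budget, so one record serves references of different ranks.

**Extensions.** A rank promise on $\rho$ interpolates between the two exponents.

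**Theorem 1.2** (Both ranks bounded, Theorems 3.1 and 4.1 restated)**.** *Let $m=\min\{r,s\}$ and suppose that $\delta:=\varepsilon\log(2m)\le c$. For $d\ge Cm/\varepsilon^2$, the sample complexity of Problem 1 is*
$$\Theta\left(\frac{m^2}{\delta^2}\cdot\min\left\{\sqrt{\frac sm},\ \frac1{\delta^{2/3}}\right\}\right).\tag{1}$$
*The upper bound holds for every $d$.*

Table 1 compares these results with earlier ones.

**Table 1.** Sample complexity of fidelity estimation for $\delta\le c$ and large $d$.

| Reference state | Sample complexity | Source |
|---|---|---|
| Known | $O(r^2/\varepsilon^2)$, $O(s^2/\varepsilon^4)$ | [Wan26a] |
| Known | $O(m^2/\varepsilon^2)$ | [LJ26] |
| Known | $\Omega(m^2/\delta^2)$ | [Wan26b] |
| Late | $O(sm/\varepsilon^2)$ | implicit in [LJ26] |
| Late, $r=1$ | $O(1/\varepsilon^{8/3})$ | implicit in [PSW25] |
| Late, $s\le m/\delta^{4/3}$ | $\Theta(m^{3/2}s^{1/2}/\delta^2)$ | Theorem 1.2 |
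| Late, $s\ge m/\delta^{4/3}$ | $\Theta(m^2/\delta^{8/3})$ | Theorems 1.1 and 1.2 |

### 1.2 Applications to tolerant quantum state certification

Tolerant certification, studied in [Wan26a] as an extension of [BOW19], asks whether $\mathrm F(\rho,\sigma)\ge1-\varepsilon_1$ or $\mathrm F(\rho,\sigma)\le1-\varepsilon_2$.

**Corollary 1.3** (Tolerant certification with late targets)**.** *Let $0<\varepsilon_2-\varepsilon_1\le c/\log(2r)$. An arbitrary state can be tolerantly certified against $J$ late references of rank at most $r$, with all answers correct with probability $2/3$, using*
$$O\left(\frac{r^2\log(2J)}{((\varepsilon_2-\varepsilon_1)\log(2r))^{8/3}}\right)$$
*samples. For $J=1$, large $d$, and worst-case thresholds with the given gap, this is optimal.*

*Proof.* Repeat the measurement of Theorem 1.1 $O(\log(2J))$ times, and take a median for each reference. The proof of Theorem 4.1 uses only the comparison of the fidelity with one fixed threshold, so it also gives the lower bound. ∎

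### 1.3 Implications for known references and squared fidelity

If $\sigma$ is known in advance, our estimator needs only $O(m^2/\delta^2)$ samples (Remark 3.1), which matches the lower bound of [Wan26b]. The second factor in (1) is therefore the price of learning the reference late. It is bounded when $s=O(r)$, and it saturates at $s\approx r/\delta^{4/3}$.

For $r\ge2$, Theorem 1.1 also holds for estimating $\mathrm F^2$. The upper bound is immediate. For the lower bound, replace $\rho$ and $\sigma$ by $\frac12(|0\rangle\langle0|\oplus\rho)$ and $\frac12(|0\rangle\langle0|\oplus\sigma)$. Their fidelity is $(1+\mathrm F(\rho,\sigma))/2\ge1/2$, and in this range squaring changes errors only by constant factors.

### 1.4 Techniques

#### 1.4.1 Move the filtration after the measurement

Our measurement is a Poissonized form of random purification [TWZ25] followed by a covariant pure-state measurement. Its outcome is a $d\times k$ matrix $Y$. The idea that $k\approx\sqrt n$ suffices for $n$ samples of a state of any rank comes from [PSW25, PSTW25], where two moments of the resulting estimator are computed.

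We prove a statement about the whole distribution. For any projector $\Pi$ of rank at most $k$, the matrix $\Pi Y$ is distributed almost exactly as if the samples had been filtered through $\Pi$ beforehand. That distribution is a purification of $\Pi\rho\Pi$ plus Gaussian noise.

It remains to estimate a trace norm in Gaussian noise. Unbiased estimation of a smooth approximation is a classical method [LNS99, CL11]. Thépaut and Verzelen [TV21] used it to gain a logarithmic factor for matrices of bounded operator norm in white noise, and [BST26] obtains related gains for quantum spectrum estimation. Here the signal can be large and the noise is shaped by $\sigma$. We split the observation into two independent halves $Z_\pm$ and use $\operatorname{tr}\psi(Z_+Z_-^\dagger)$, which is unbiased for entire functions $\psi$ of moderate growth. Interlacing lets us choose a different $\psi$ for each dyadic block of the spectrum of $\sigma$.

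#### 1.4.2 Intuition for lower bounds

We take $\rho\propto AA^\dagger$ and $\sigma\propto XX^\dagger$, where $A$ and $X$ are Gaussian matrices with $k$ and $m$ columns, and their $i$-th columns have correlation $\sqrt{x_i}$. The fidelity is close to $\sum_i\sqrt{x_i}/\sqrt{km}$. Up to a small truncation error, the acceptance probability of any protocol is a polynomial in each $x_i$. We bound all of its coefficients, and conclude that the protocol cannot distinguish two laws of the $x_i$ with $\log m$ matching moments.

Several ingredients have precedents. Correlating the state and the query through Gaussian noise, and then bounding the two sides separately, is the strategy of [Sve26] for linear shadows, itself modeled on [GKK+07]. Moment matching along random directions appears in [Wan26b], and size-biased priors appear in [FOW26, LJ26]. The new step is the coefficient bound at every degree, with no factorial loss (Lemma 4.2).

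### 1.5 Discussion

Two ranges of parameters remain open.

- Our lower bound needs $d\ge Cm/\varepsilon^2$. Does (1) hold for all $d\ge\max\{r,s\}$?
- For $c/\log(2m)<\varepsilon\le c$, our upper bound and the lower bound of [Wan26b] agree only up to logarithmic factors. Does a late reference cost anything in this range?

## 2 Preliminaries

**Notations.** We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Frobenius and operator norms. Rising and falling factorials are $x^{\overline L}$ and $x^{\underline L}$. The value of an unnumbered constant $C$ may change between occurrences. A *Gaussian* vector or matrix has independent standard complex Gaussian entries, and $\gamma$ denotes its law. For an operator $\omega$ on several registers, $\omega^{(L)}$ is its marginal on the first $L$ of them. We use that $\mathrm F(WW^\dagger,VV^\dagger)=\|V^\dagger W\|_1$.

### 2.1 Schur–Weyl duality

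For a partition $\lambda\vdash N$, let $\lambda_1$ be the length of its first row and $\ell(\lambda)$ its number of rows. Let $\dim\lambda$ be the dimension of the corresponding irreducible representation of $S_N$. Let $\chi_\lambda(B)$ be the Schur polynomial of the eigenvalues of $B$. The isotypic projector $P_\lambda$ on $(\mathbb C^d)^{\otimes N}$ commutes with permutations and with every $B^{\otimes N}$. We use the following standard facts [CST10, OW21].

**(S1)** We have $\operatorname{tr}(P_\lambda B^{\otimes N})=\dim\lambda\cdot\chi_\lambda(B)$. For a Gaussian $d\times k$ matrix $G$,
$$\mathbb E\,(GG^\dagger)^{\otimes N}=\sum_{\pi\in S_N}k^{\mathrm{cyc}(\pi)}\pi=\sum_\lambda(k)_\lambda P_\lambda,\qquad (k)_\lambda:=\frac{N!\,\chi_\lambda(I_k)}{\dim\lambda}.$$
Here $(k)_\lambda>0$ exactly when $\ell(\lambda)\le k$.

**(S2)** We have $P_\lambda(P_\mu\otimes I)=0$ unless $\mu\subseteq\lambda$. For $\mu\vdash N$, the Jucys–Murphy operator $\sum_{i\le N}(i\ \,N{+}1)$ has eigenvalues in $[-\ell(\mu),\mu_1]$ on the range of $P_\mu\otimes I$.

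**(S3)** Draw $\lambda$ with probability $\operatorname{tr}(P_\lambda\rho^{\otimes N})$. Then $\ell(\lambda)$ and $\lambda_1$ are distributed as the lengths of the longest strictly decreasing and weakly increasing subsequences of $N$ independent letters drawn from the spectrum of $\rho$. A union bound gives
$$\Pr[\ell(\lambda)\ge j]\le\binom Nj\frac1{j!},\qquad \Pr[\lambda_1\ge j]\le\binom Nj\frac{(1+j\|\rho\|)^j}{j!}.\tag{2}$$
For the second inequality, $j$ letters increase weakly with probability $\frac1{j!}\sum_\pi\operatorname{tr}(\pi\rho^{\otimes j})\le\frac1{j!}\prod_{i<j}(1+i\|\rho\|)$.

### 2.2 Gaussian analysis and moment matching

**(G1)** By Chevet's inequality and Gaussian concentration [Ver18], for fixed $B,B'$ and Gaussian $G$ with $k$ columns, each of the following holds with probability at least $1-e^{-u^2}$:
$$\|BGB'\|\le C\big(\|B\|_2\|B'\|+\|B\|\|B'\|_2+u\|B\|\|B'\|\big),\qquad \|BG\|_2\le\sqrt k\|B\|_2+u\|B\|.$$

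**(G2)** An entire function $\Phi\in L^2(\gamma)$ satisfies $\mathbb E\Phi=\Phi(0)$ and $\mathbb E|\Phi-\Phi(0)|^2\le\mathbb E\|\nabla\Phi\|_2^2$. Both facts follow from the orthogonality of monomials.

**(G3)** The space $L^2(\mathbb C^d,\gamma)$ is the orthogonal sum of the spaces $\mathcal H_{L,L'}$ of complex Hermite polynomials of bidegree $(L,L')$ [Itô52]. Let $z,g$ be independent Gaussian vectors and $z'=\varrho z+\sqrt{1-|\varrho|^2}\,g$. Then
$$\mathbb E[f(z')\mid z]=\varrho^L\bar\varrho^{L'}f(z)\qquad\text{for }f\in\mathcal H_{L,L'}.$$
We write $f_L$ for the component of a function $f$ in $\mathcal H_{L,L}$. A function invariant under global phases has no other components. For a polynomial $f$ in $z,\bar z$,
$$\mathbb E|f_L|^2=\frac1{(L!)^2}\sum_{\mathbf a,\mathbf b\in[d]^L}\big|\mathbb E\,\bar\partial_{\mathbf a}\partial_{\mathbf b}f\big|^2,\qquad \partial_{\mathbf b}:=\partial_{z_{b_1}}\cdots\partial_{z_{b_L}}.\tag{3}$$

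The next statement is [CL11, Lemma 1] after the substitution $x=t^2$, combined with Bernstein's bound on the polynomial approximation of $|t|$.

**Lemma 2.1.** *There is $c_0\in(0,1]$ such that for every integer $K\ge1$, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ with the same first $K$ moments and $\int\sqrt x\,d\nu_1-\int\sqrt x\,d\nu_0\ge c_0/K$.*

## 3 Upper Bounds

**Theorem 3.1.** *Let $m=\min\{r,s\}$ and $n\ge1$. Let $k$ be an integer with $k\ge m$ and $k\ge\min\{s,30\sqrt n\}$. Algorithm 1 uses at most $100n$ samples, and with probability at least $2/3$,*
$$|\widehat{\mathrm F}-\mathrm F(\rho,\sigma)|\le\frac{Cm}{\sqrt n\,\log(2m)}\left(\frac km\right)^{1/4}.$$

For $\delta\le1$, the two branches of the upper bound in (1) follow from the choices
$$n=\frac{Cm^{3/2}s^{1/2}}{\delta^2},\ \ k=s,\qquad\text{and}\qquad n=\frac{Cm^2}{\delta^{8/3}},\ \ k=\lceil30\sqrt n\rceil.$$

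### 3.1 Proof of Theorem 3.1

By (S1), the following is a POVM on $N$ copies, with outcome $Y\in\mathbb C^{d\times k}$:
$$\mathcal M_N(dY)=\Bigg(\sum_{\ell(\lambda)\le k}\frac{P_\lambda(YY^\dagger)^{\otimes N}}{(k)_\lambda}+\sum_{\ell(\lambda)>k}P_\lambda\Bigg)\gamma(dY).$$

Let $\xi$ be a real random variable with density proportional to $(\sin(x/4)/x)^4$. It is symmetric, $\mathbb E|\xi|<\infty$, and its characteristic function $w$ vanishes outside $[-1,1]$. For $T>0$, define the entire function
$$\psi_T(z)=\frac2\pi\int_0^Tw(t/T)\,\frac{1-\cos(t\sqrt z)}{t^2}\,dt,$$
which will approximate $\sqrt z$. For a small constant $c_1$, fixed in Lemma 3.4, put
$$T_b=\frac{c_1\sqrt b\,\log(2b)}{(km)^{1/4}}.$$

> **Algorithm 1.** Estimating $\mathrm F(\rho,\sigma)$ with a late reference
>
> *Before $\sigma$ is revealed:*
> 1. Draw $N\sim\mathrm{Poisson}(n)$. If $N>100n$, abort.
> 2. Measure $\rho^{\otimes N}$ with $\mathcal M_N$ and store the outcome $Y$.
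>
> *After $\sigma$ is revealed:*
>
> 3. Draw a Gaussian $d\times k$ matrix $G_0$. Set $Z_\pm=\sqrt{\sigma/2}\,(Y\pm G_0)$ and $M=Z_+Z_-^\dagger$.
> 4. Order the eigenvectors of $\sigma$ by decreasing eigenvalue. For each $b\in\{1,2,4,\dots\}$ with $b\le m$, let $\Pi_b$ project onto eigenvectors $b,\dots,d$. Let $\Pi_b'=\Pi_{2b}$ if $2b\le m$, and $\Pi_b'=0$ otherwise.
> 5. **Return** $\widehat{\mathrm F}=\sqrt{2/n}\,\operatorname{Re}\Sigma$, where $\Sigma=\sum_b\big[\operatorname{tr}\psi_{T_b}(\Pi_bM\Pi_b)-\operatorname{tr}\psi_{T_b}(\Pi_b'M\Pi_b')\big]$.

The algorithm aborts with probability at most $0.01$, so we analyze it without the abort. Let $\Pi$ project onto $\operatorname{supp}\sigma$. Since $\Pi\rho\Pi$ has rank at most $m\le k$, we can write $\Pi\rho\Pi=WW^\dagger$ with $W\in\mathbb C^{d\times k}$.

The estimator depends on $Y$ only through $\Pi Y$. By Lemma 3.2 below, we may replace $\Pi Y$ by $\sqrt nWU+\Pi G$, with $U$ Haar-random and $G$ an independent Gaussian matrix. The cost in total variation is $0$ if $k\ge s$, and at most $(e^2n/(k+1)^2)^{k+1}<0.01$ if $k\ge30\sqrt n$.

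Condition on $U$. Then
$$Z_\pm=A+\sqrt\sigma\,G_\pm,\qquad A=\sqrt{n/2}\,\sqrt\sigma\,WU,$$
where $G_\pm=(G\pm G_0)/\sqrt2$ are independent Gaussian matrices. Moreover, $\operatorname{rank}A\le m$ and $\|A\|_1=\sqrt{n/2}\;\mathrm F(\rho,\sigma)$.

The $b$-th largest eigenvalue of $\sigma$ is at most $1/b$. Hence Lemma 3.4 applies to each trace in $\Sigma$, with $S=\Pi_b\sqrt\sigma$ or $S=\Pi_b'\sqrt\sigma$. The standard deviation of $\Sigma$ is therefore at most
$$C\sum_b\sqrt b\,(k/m)^{1/4}\le C\sqrt m\,(k/m)^{1/4}.\tag{4}$$

For the bias, let $a_{b,i}$ and $a_{b,i}'$ be the singular values of $\Pi_bA$ and $\Pi_b'A$, in decreasing order and padded with zeros. Put $g_T(x)=x-\psi_T(x^2)$. Since $\|A\|_1=\sum_b(\|\Pi_bA\|_1-\|\Pi_b'A\|_1)$, Lemma 3.4 gives
$$\|A\|_1-\mathbb E\Sigma=\sum_b\sum_i\big[g_{T_b}(a_{b,i})-g_{T_b}(a_{b,i}')\big].$$
The positive semidefinite matrix $A^\dagger(\Pi_b-\Pi_b')A$ has rank at most $2b$; for the last $b$ this holds because $m<2b$. Thus $a_{b,i}\ge a_{b,i}'\ge a_{b,i+2b}$ by interlacing. By Lemma 3.3(i) and telescoping, the inner sum lies in $[0,Cb/T_b]$. Consequently,
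$$\big|\|A\|_1-\mathbb E\Sigma\big|\le C(km)^{1/4}\sum_b\frac{\sqrt b}{\log(2b)}\le\frac{Cm}{\log(2m)}\left(\frac km\right)^{1/4}.\tag{5}$$
The bound (5) dominates (4) up to a constant factor. Chebyshev's inequality completes the proof. ∎

### 3.2 Filtration after the measurement

**Lemma 3.2.** *Let $Y$ be the outcome of $\mathcal M_N$ on $\rho^{\otimes N}$, where $N\sim\mathrm{Poisson}(n)$. Let $\Pi$ be a projector with $\Pi\rho\Pi=WW^\dagger$ for some $W\in\mathbb C^{d\times k}$. Let $U\in\mathrm U(k)$ be Haar-random and $G$ an independent Gaussian matrix. Then the total variation distance between $\Pi Y$ and $\sqrt nWU+\Pi G$ is at most $n^{k+1}/((k+1)!)^2$. It is zero if $\operatorname{rank}\rho\le k$.*

*Proof.* **States of rank at most $k$.** Let $\tau=VV^\dagger$ be a state, with $V\in\mathbb C^{d\times k}$. The density of $\sqrt nVU+G$ with respect to $\gamma$ is
$$e^{-n}\,\mathbb E_U\,e^{2\sqrt n\operatorname{Re}\operatorname{tr}(Y^\dagger VU)}=e^{-n}\sum_N\frac{n^N}{(N!)^2}\,\mathbb E_U|\operatorname{tr}(Y^\dagger VU)|^{2N}.$$
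Expand $(\operatorname{tr}B)^N=\sum_\lambda\dim\lambda\cdot\chi_\lambda(B)$. Schur orthogonality gives
$$\mathbb E_U|\operatorname{tr}(Y^\dagger VU)|^{2N}=\sum_{\ell(\lambda)\le k}\frac{(\dim\lambda)^2\chi_\lambda(Y^\dagger\tau Y)}{\chi_\lambda(I_k)}=N!\sum_{\ell(\lambda)\le k}\frac{\operatorname{tr}\big(P_\lambda(YY^\dagger\tau)^{\otimes N}\big)}{(k)_\lambda}.$$
So on $\mathrm{Poisson}(n)$ copies of $\tau$, the outcome is distributed exactly as $\sqrt nVU+G$. This law does not depend on the choice of $V$.

**Two procedures.** Consider the following procedures on $N$ copies. Neither depends on $n$.

1. Apply $\mathcal M_N$ and output $\Pi Y$.
2. Measure $\{\Pi,I-\Pi\}$ on each copy, apply $\mathcal M_{N'}$ to the $N'$ accepted copies, and output $\Pi Y$.

On $\mathrm{Poisson}(n)$ copies of $\rho$, the second procedure retains $\mathrm{Poisson}(np)$ copies of $\Pi\rho\Pi/p$, where $p=\operatorname{tr}(\Pi\rho)$. By the first step, its output is distributed exactly as $\sqrt nWU+\Pi G$. This also holds when $p=0$. It remains to compare the two procedures.

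Fix a measurable set of outputs. Let $D_N(\omega)$ be the difference between its probabilities under the two procedures on input $\omega$. This is linear in $\omega$. For a state $\tau=VV^\dagger$ of rank at most $k$, both Poissonized outputs are distributed as $\sqrt n\,\Pi VU+\Pi G$, for every $n>0$. Comparing power series in $n$ shows that $D_N(\tau^{\otimes N})=0$ for every $N$.

**Extension by linearity.** Let $\mathcal V$ be the linear span of these $\tau^{\otimes N}$. It contains their unitary twirls
$$\sum_{\ell(\lambda)\le\min\{k,d\}}\frac{\chi_\lambda(\tau)}{\chi_\lambda(I_d)}P_\lambda.$$
The Schur polynomials in $\min\{k,d\}$ variables are linearly independent, so $P_\lambda\in\mathcal V$ whenever $\ell(\lambda)\le k$. Conjugation by $(\sqrt\rho)^{\otimes N}$ preserves $\mathcal V$. Hence $D_N(P_\lambda\rho^{\otimes N})=0$ for these $\lambda$.

The remaining part $R_N=\sum_{\ell(\lambda)>k}P_\lambda\rho^{\otimes N}$ is positive semidefinite, so $|D_N(\rho^{\otimes N})|\le\operatorname{tr}R_N$. This vanishes if $\operatorname{rank}\rho\le k$. In general, (2) gives
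$$\mathbb E\operatorname{tr}R_N\le\frac{1}{(k+1)!}\,\mathbb E\binom N{k+1}=\frac{n^{k+1}}{((k+1)!)^2}.\qquad∎$$

**Remark 3.1.** If $\sigma$ is known in advance, one can run the second procedure with $k=m$. The proof of Theorem 3.1 then gives sample complexity $O(m^2/\delta^2)$.

### 3.3 Bias and variance

**Lemma 3.3.** *Let $T>0$.*

*(i) On $[0,\infty)$, the function $g_T(x)=x-\psi_T(x^2)$ is nondecreasing and $1$-Lipschitz, with values in $[0,C/T]$.*

*(ii) If $M=B_+B_-^\dagger$ and $\|B_+-B_-\|\le\Delta$, then*
$$\|\psi_T'(M)\|\le Te^{T\Delta},\qquad\|\psi_T'(M)B_+\|\le e^{T\Delta},\qquad\|B_-^\dagger\psi_T'(M)\|\le e^{T\Delta}.$$

*Proof.* (i) The identity $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$ gives $\psi_T(x^2)=\mathbb E|x+\xi/T|-\mathbb E|\xi/T|$. For $x\ge0$, symmetry gives $\mathbb E|x+\xi/T|=\mathbb E\max\{x,|\xi|/T\}$. Therefore $g_T(x)=\mathbb E\min\{x,|\xi|/T\}$, which has the stated properties.

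(ii) Let
$$\mathcal K=\begin{pmatrix}0&B_+\\B_-^\dagger&0\end{pmatrix},\qquad H=\frac{\mathcal K+\mathcal K^\dagger}2.$$
Then $\|\mathcal K-H\|\le\Delta$, and the Dyson series gives, for real $t$,
$$\|e^{it\mathcal K}-e^{itH}\|\le e^{|t|\Delta}-1,\qquad\|e^{it\mathcal K}\|\le e^{|t|\Delta}.$$
Differentiating the definition of $\psi_T$ yields
$$\psi_T'(z^2)=\frac1\pi\int_0^Tw(t/T)\int_0^1\cos(utz)\,du\,dt,\qquad z\psi_T'(z^2)=\frac1\pi\int_0^Tw(t/T)\frac{\sin tz}{t}\,dt.$$
The first formula gives $\|\psi_T'(\mathcal K^2)\|\le Te^{T\Delta}$, and $\psi_T'(M)$ is a diagonal block of this matrix. By (i), $|x\psi_T'(x^2)|\le1/2$ for real $x$, so $\|H\psi_T'(H^2)\|\le1/2$. The second formula now gives
$$\|\mathcal K\psi_T'(\mathcal K^2)\|\le\frac12+\frac1\pi\int_0^T\frac{e^{t\Delta}-1}t\,dt\le e^{T\Delta}.$$
The off-diagonal blocks of this matrix are $\psi_T'(M)B_+$ and $B_-^\dagger\psi_T'(M)$. ∎

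**Lemma 3.4.** *Let $1\le b\le m\le k$, and let $A\in\mathbb C^{d\times k}$ have rank at most $m$. Let $S\succeq0$ satisfy $\|S\|_2\le1$ and $\|S\|\le1/\sqrt b$. Put $Z_\pm=A+SG_\pm$, with $G_\pm$ independent Gaussian matrices. If $c_1$ is a sufficiently small universal constant, then $\Phi=\operatorname{tr}\psi_{T_b}(Z_+Z_-^\dagger)$ has mean $\operatorname{tr}\psi_{T_b}(AA^\dagger)$ and standard deviation at most $C\sqrt b\,(k/m)^{1/4}$.*

*Proof.* Write $T=T_b$ and $M=Z_+Z_-^\dagger$. The function $\Phi$ is entire in $(G_+,\overline{G_-})$ and grows at most exponentially. By (G2), its mean is as claimed, and its variance is at most the expectation of
$$\|\nabla\Phi\|_2^2=\|Z_-^\dagger\psi_T'(M)S\|_2^2+\|S\psi_T'(M)Z_+\|_2^2\le\|Z_-^\dagger\psi_T'(M)\|^2+\|\psi_T'(M)Z_+\|^2.$$

After a common right multiplication by a unitary, we may assume that only the first $m$ columns of $A$ are nonzero. Split the columns accordingly:
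$$Z_\pm=[\,A'+SG_\pm',\ SG_\pm''\,].$$
Let $E=SG_+''(SG_-'')^\dagger$. By the singular value decomposition, $E=E_+E_-^\dagger$ with $\|E_\pm\|=\|E\|^{1/2}$. Then $M=B_+B_-^\dagger$ for $B_\pm=[\,A'+SG_\pm',\ E_\pm\,]$, and
$$\|B_+-B_-\|\le\Delta:=\|S(G_+'-G_-')\|+2\|E\|^{1/2}.$$
Apply Lemma 3.3(ii) to the two column blocks of $Z_\pm$ separately. This gives
$$\|\nabla\Phi\|_2\le2e^{T\Delta}\Big(1+T\max_\pm\|SG_\pm''\|\Big).\tag{6}$$

Let $u\ge0$ and $v=1+u/\sqrt b$. By (G1), with probability at least $1-5e^{-u^2}$,
$$\|S(G_+'-G_-')\|\le Cv\sqrt{\tfrac mb},\quad\|SG_\pm''\|\le Cv\sqrt{\tfrac kb},\quad\|SG_-''\|_2\le v\sqrt k,\quad\|E\|\le Cv^2\sqrt{\tfrac kb}.$$
For the last bound, condition on $G_-''$ and use the two preceding bounds. Since $b\le m\le k$, we obtain $\Delta\le Cv(km)^{1/4}/\sqrt b$. Using $\log(2b)\le2\sqrt b$, this gives
$$T\Delta\le Cc_1(\log(2b)+2u).$$
Fix $c_1$ so that $Cc_1\le1/6$. Then $e^{T\Delta}\le(2b)^{1/4}e^{u/3}$, and (6) becomes
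$$\|\nabla\Phi\|_2\le Cb^{1/4}\log(2b)\,(k/m)^{1/4}(1+u)e^{u/3}.$$
Integrating this tail bound and using $\log(2b)\le Cb^{1/4}$ proves the lemma. ∎

## 4 Lower Bounds

**Theorem 4.1.** *There are universal constants $c,C_0>0$ with the following property. Let $m=\min\{r,s\}$, $\delta=\varepsilon\log(2m)\le c$, and $d\ge C_0m/\varepsilon^2$. Then every protocol for Problem 1 uses*
$$\Omega\left(\frac{m^2}{\delta^2}\min\left\{\sqrt{\frac sm},\ \frac1{\delta^{2/3}}\right\}\right)$$
*samples.*

*Proof.* **Parameters.** Let $C_1=(24/c_0)^2$, with $c_0$ from Lemma 2.1. Set
$$k=\min\{s,\lfloor m\delta^{-4/3}\rfloor\},\quad n_*=\frac{m^{3/2}k^{1/2}}{\delta^2},\quad h=\frac{C_1\delta^2k}m,\quad q=\Big\lceil\frac m2\Big\rceil,\quad\Lambda=\Big\lceil\frac{100n_*}k\Big\rceil.$$
For small enough $c$,
$$m\le k\le d/C_0,\qquad k^2\le n_*,\qquad100k\le\Lambda\le101n_*/k,\qquad h\le C_1\delta^{2/3}\le1.$$
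The claimed bound is $\Omega(n_*)$. Suppose that a protocol uses $n\le c_2n_*$ samples, where $c_2\le1$ is a constant fixed at the end. Let $\{M_y\}$ be its POVM. For continuous outcomes, $M_y$ denotes a density and sums over $y$ are integrals.

**The hard instances.** Let $x\in[0,h]^q$, and put $x_i=0$ for $q<i\le m$. Draw $A\in\mathbb C^{d\times k}$ from the size-biased law, whose density with respect to $\gamma$ is $\|A\|_2^{2n}/(dk)^{\overline n}$. Define the columns of $X\in\mathbb C^{d\times m}$ by
$$X_i=\sqrt{x_i}\,A_i+\sqrt{1-x_i}\,Z_i,\tag{7}$$
where the $Z_i$ are independent Gaussian vectors. The states
$$\rho=\frac{AA^\dagger}{\|A\|_2^2},\qquad\sigma=\frac{XX^\dagger}{\|X\|_2^2}$$
satisfy both rank promises.

**The value of the fidelity.** We claim that for each $x$, with probability at least $0.99$,
$$|\mathrm F(\rho,\sigma)-F_*(x)|\le\varepsilon,\qquad F_*(x):=\frac1{\sqrt{km}}\sum_{i\le q}\sqrt{x_i}.\tag{8}$$

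Realize $A$ as $\eta G$, where $G$ is Gaussian, $\eta^2=1+R/\|G\|_2^2$, and $R\sim\mathrm{Gamma}(n,1)$ is independent of $G$. Let $X^0$ be given by (7) with $G$ in place of $A$, so that $X^0$ is Gaussian. Let $B$ be the $k\times m$ diagonal matrix with entries $\sqrt{x_i}$. Then $X-X^0=(\eta-1)GB$. The matrix $G^\dagger X^0/d$ has mean $B$, and each of its entries has variance $1/d$.

By Markov's and Chebyshev's inequalities, with probability at least $0.99$,
$$\|G^\dagger X^0/d-B\|_1=O\big(\sqrt m\sqrt{km/d}\big),\qquad\|G\|_2\|X^0\|_2=d\sqrt{km}\,\big(1+O(d^{-1/2})\big),$$
$$\frac{\|X-X^0\|_2}{\|X^0\|_2}=O\Big(\frac{n\sqrt h}{dk}\Big)=O\Big(\frac m{\delta d}\Big).$$
The first two estimates show that $\|G^\dagger X^0\|_1/(\|G\|_2\|X^0\|_2)=F_*(x)+O(\sqrt{m/d})$. Replacing $X^0$ by $X$ turns this ratio into $\mathrm F(\rho,\sigma)$. By Hölder's inequality, the replacement changes it by at most $2\|X-X^0\|_2/\|X^0\|_2$. Since $\delta\ge\varepsilon$, the total error is $O(\varepsilon/\sqrt{C_0})$. This proves (8) for large $C_0$.

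**Two priors.** Let $m_0$ be a large constant. If $m\ge m_0$, take $\nu_0,\nu_1$ from Lemma 2.1 with $K=\lceil\log m\rceil$. Otherwise, take $K=0$ and let $\nu_0,\nu_1$ be the point masses at $0$ and $1$. In both cases,
$$\zeta:=\int\sqrt t\,d\nu_1-\int\sqrt t\,d\nu_0\ge\frac{c_0}{\log(2m)}.$$
Under hypothesis $\theta\in\{0,1\}$, draw $x_1/h,\dots,x_q/h$ independently from $\nu_\theta$, and let $\mu_\theta=\mathbb E_\theta F_*(x)$. Then
$$\mu_1-\mu_0=\frac{q\zeta\sqrt h}{\sqrt{km}}\ge12\varepsilon.$$

The standard deviation of $F_*(x)$ is at most $(\mu_1-\mu_0)/(\zeta\sqrt q)$, and it is zero when $m<m_0$. For large enough $m_0$, we thus have $|F_*(x)-\mu_\theta|\le(\mu_1-\mu_0)/4$ with probability at least $0.99$. By (8), with probability at least $0.98$ the fidelity lies on the correct side of $(\mu_0+\mu_1)/2$, at distance at least $2\varepsilon$.

Let $t_y(X)\in[0,1]$ be the probability that $\widehat{\mathrm F}(y,\sigma)$ exceeds this threshold. It depends on $X$ only through $XX^\dagger$. The resulting test accepts with probability at least $2/3-0.02$ under hypothesis $1$, and at most $1/3+0.02$ under hypothesis $0$.

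**Truncation of the Young diagram.** Let $Q_j$ be the sum of the $P_\lambda$ over $\lambda\vdash j$ with $\lambda_1,\ell(\lambda)\le\Lambda$. Since $d\ge C_0k$, the standard bounds $\|G\|^2\le2d$ and $\|G\|_2^2\ge dk/2$ hold with probability at least $0.995$. On this event $\|\rho\|\le4/k$, and (2) gives
$$1-\operatorname{tr}(Q_n\rho^{\otimes n})\le2\Big(\frac{5e^2n}{k\Lambda}\Big)^\Lambda\le0.005.$$

Define
$$p_y(A)=\frac{\|\sqrt{M_y}\,Q_nA^{\otimes n}\|_2^2}{(dk)^{\overline n}},\qquad f(x)=\sum_y\mathbb E\big[p_y(A)\,t_y(X)\big].\tag{9}$$
In (9) and from now on, $A$ is *Gaussian* and $X$ is given by (7), because the size bias has been absorbed into $p_y$. The quantity $f(x)$ is the acceptance probability with $\rho^{\otimes n}$ replaced by $Q_n\rho^{\otimes n}$. As $Q_n$ commutes with $\rho^{\otimes n}$, this replacement lowers the acceptance probability by an amount in $[0,0.01]$. Therefore
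$$\mathbb E_1f-\mathbb E_0f\ge\tfrac13-0.05>\tfrac14.\tag{10}$$

**A hybrid argument.** By Lemma 4.2 below, $f$ is a polynomial in each $x_i$, and its $L$-th coefficient is at most $\kappa^L$ in absolute value, where $\kappa=2\sqrt{\Lambda n/(k^2m)}$. Our parameters give
$$\kappa h\le2\sqrt{101c_2}\cdot\frac{n_*}{k^{3/2}m^{1/2}}\cdot\frac{C_1\delta^2k}m=2C_1\sqrt{101c_2}.$$
Choose $c_2$ so that $\kappa h\le1/(10m_0)$. Change the law of $x_i/h$ from $\nu_0$ to $\nu_1$, one coordinate at a time. The terms of degree at most $K$ cancel at each step, so
$$|\mathbb E_1f-\mathbb E_0f|\le q\sum_{L>K}(\kappa h)^L\le2m(\kappa h)^{K+1}\le\tfrac15.$$
The last inequality uses $2^K\ge m$ if $m\ge m_0$, and $K=0$ if $m<m_0$. This contradicts (10). ∎

**Lemma 4.2.** *Fix $i\le q$ and all coordinates of $x$ except $x_i$. Then the function in (9) is a polynomial $\sum_La_Lx_i^L$ with $|a_L|\le\kappa^L$ for all $L\ge1$.*

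*Proof.* Call the columns of $A$ and $X$ with index in $[q]\setminus\{i\}$ *frozen*, and let $\mathbb E'$ denote expectation conditioned on them. The remaining columns form matrices $A'$ and $X'$, with
$$k'=k-q+1\ge k/2\qquad\text{and}\qquad m'=m-q+1\ge m/2$$
columns, respectively. These columns are independent Gaussian vectors, except that $A_i$ and $X_i$ have correlation $\sqrt{x_i}$.

Put $\tilde p_y(z)=\mathbb E'[p_y(A)\mid A_i=z]$ and $\tilde t_y(z)=\mathbb E'[t_y(X)\mid X_i=z]$. Neither function depends on $x_i$. The function $\tilde p_y$ is a phase-invariant polynomial of degree at most $2n$, because $p_y$ depends only on $AA^\dagger$. By (G3),
$$f(x)=\sum_{L=0}^na_Lx_i^L,\qquad a_L=\sum_y\mathbb E\,\langle\tilde p_{y,L},\tilde t_{y,L}\rangle_\gamma,\tag{11}$$
where the outer expectation is over the frozen columns. Fix $1\le L\le n$, and write $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$.

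**The reference side.** The function $t_y$ is invariant under right multiplication of $X'$ by unitaries. So for a uniformly random unit vector $v\in\mathbb C^{m'}$,
$$\|\tilde t_{y,L}\|_\gamma^2=\mathbb E'\Big[t_y(X)\,\overline{\tilde t_{y,L}(X_i)}\Big]=\mathbb E'\Big[t_y(X)\,\overline{\mathbb E_v\,\tilde t_{y,L}(X'v)}\Big].$$
Let $v'$ be an independent copy of $v$. By (G3),
$$\mathbb E'\big|\mathbb E_v\,\tilde t_{y,L}(X'v)\big|^2=\mathbb E|\langle v|v'\rangle|^{2L}\,\|\tilde t_{y,L}\|_\gamma^2=\frac{L!}{(m')^{\overline L}}\,\|\tilde t_{y,L}\|_\gamma^2.$$
The Cauchy–Schwarz inequality and $|t_y|\le1$ give
$$\|\tilde t_{y,L}\|_\gamma^2\le\frac{L!}{(m')^{\overline L}}.\tag{12}$$

**The state side.** Let $\Gamma_y$ be the $d^L\times d^L$ matrix with entries $\mathbb E'[\bar\partial_{\mathbf a}\partial_{\mathbf b}p_y]$, where the derivatives are taken in the column $A_i$. By (3),
$$\|\tilde p_{y,L}\|_\gamma=\|\Gamma_y\|_2/L!.\tag{13}$$

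Identify $A'$ with a vector $\alpha\in\mathbb C^d\otimes\mathbb C^{k'}$. By (9), $p_y=\sum_\beta|\varphi_\beta(\alpha)|^2$, where the holomorphic polynomials $\varphi_\beta$ are the normalized entries of $\sqrt{M_y}\,Q_nA^{\otimes n}$. Write
$$\varphi_\beta(\alpha)=\sum_{j=0}^n\frac{\langle\phi_{\beta,j}|\alpha^{\otimes j}\rangle}{\sqrt{j!}},\qquad\Psi_j=\sum_\beta|\phi_{\beta,j}\rangle\langle\phi_{\beta,j}|,$$
with symmetric tensors $\phi_{\beta,j}$. Homogeneous holomorphic polynomials of different degrees are orthogonal, and $\mathbb E|\alpha\rangle\langle\alpha|^{\otimes j}$ is $j!$ times the projector onto the symmetric subspace. Hence
$$\mathbb E'p_y=\sum_j\operatorname{tr}\Psi_j,\qquad\Gamma_y=\sum_{j\ge L}j^{\underline L}\,\langle v|^{\otimes L}\,\Psi_j^{(L)}\,|v\rangle^{\otimes L},\tag{14}$$
where now $v\in\mathbb C^{k'}$ is the basis vector of column $i$. In particular, $\Gamma_y\succeq0$. Since $p_y$ is invariant under right multiplication of $A'$ by unitaries, (14) holds for *every* unit vector $v$.

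**The operator norm of $\Gamma_y$.** By (S2), $Q_n=Q_n(Q_j\otimes I)$, whichever $j$ registers $Q_j$ acts on. Expanding $A^{\otimes n}$ into frozen and remaining columns, we see that the degree-$j$ part of $\varphi_\beta$ is a linear function of $Q_j(A')^{\otimes j}$. Since $Q_j$ commutes with permutations, $\phi_{\beta,j}$ is fixed by $Q_j$ acting on the $\mathbb C^d$ factors.

Let $\omega_j$ be the partial trace of $\Psi_j$ over all $\mathbb C^{k'}$ factors. It is permutation-invariant and satisfies $Q_j\omega_j=\omega_j$. Average (14) over $v$, using $\mathbb E|v\rangle\langle v|^{\otimes L}\preceq\frac{L!}{(k')^{\overline L}}I$. Lemma 4.3 below then gives
$$\|\Gamma_y\|\le\frac{L!}{(k')^{\overline L}}\sum_{j\ge L}j^{\underline L}\,\|\omega_j^{(L)}\|\le\frac{L!\,\Lambda^{\overline L}}{(k')^{\overline L}}\;\mathbb E'p_y.\tag{15}$$

**The trace of $\Gamma_y$.** To compute $\mathbb E\Gamma_y$, apply (14) with no column frozen. Then only $j=n$ occurs, and $\Psi_n$ is the compression of $\frac{n!}{(dk)^{\overline n}}\,Q_nM_yQ_n\otimes I$ to the symmetric subspace $\mathrm{Sym}^n(\mathbb C^{dk})$. The sum of these operators over $y$ is at most the maximally mixed state on that subspace. The $L$-register marginal of this state is maximally mixed on $\mathrm{Sym}^L(\mathbb C^{dk})$. Therefore
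$$\sum_y\mathbb E\operatorname{tr}\Gamma_y\le n^{\underline L}\,\frac{\dim\mathrm{Sym}^L(\mathbb C^d)}{\dim\mathrm{Sym}^L(\mathbb C^{dk})}\le\frac{n^L\,d^{\overline L}}{(dk)^L}.\tag{16}$$

**Combining the bounds.** We have $\|\Gamma_y\|_2^2\le\|\Gamma_y\|\operatorname{tr}\Gamma_y$ and $\sum_y\mathbb Ep_y\le1$. Apply the Cauchy–Schwarz inequality to (11), and use (12), (13), (15) and (16):
$$a_L^2\le\frac1{L!\,(m')^{\overline L}}\Big(\sum_y\mathbb E\|\Gamma_y\|\Big)\Big(\sum_y\mathbb E\operatorname{tr}\Gamma_y\Big)\le\frac{\Lambda^{\overline L}}{(k')^{\overline L}}\cdot\frac{d^{\overline L}}{(m')^{\overline L}}\cdot\Big(\frac n{dk}\Big)^L.$$
For $a\ge b>0$, we have $a^{\overline L}/b^{\overline L}\le(a/b)^L$. Since $\Lambda\ge k'$ and $d\ge m'$, we conclude that
$$a_L^2\le\Big(\frac{\Lambda n}{kk'm'}\Big)^L\le\kappa^{2L}.\qquad∎$$

The last lemma rests on the recursion behind the higher Capelli identities (cf. [Oko96]).

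**Lemma 4.3.** *Let $\omega\succeq0$ be a permutation-invariant operator on $(\mathbb C^d)^{\otimes j}$ with $Q_j\omega=\omega$. Then $j^{\underline L}\,\|\omega^{(L)}\|\le\Lambda^{\overline L}\operatorname{tr}\omega$ for $1\le L\le j$.*

*Proof.* Add $L$ registers $1',\dots,L'$. Put $W_0=I$, and for $1\le l\le L$ define the following sums of register permutations:
$$J_l=\sum_{i\le j}(i\ l'),\qquad W_l=\sum_{\substack{i_1,\dots,i_l\in[j]\\\text{distinct}}}(i_1\ 1')\cdots(i_l\ l').$$
These operators commute with permutations of the first $j$ registers, and hence with $Q_j$. By (S2), $\|J_lQ_j\|\le\Lambda$.

In the product $W_{l-1}J_l$, separate the terms in which the new index equals an earlier index $i_t$. Since $(i\ t')(i\ l')=(t'\ l')(i\ t')$, we obtain
$$W_l=W_{l-1}J_l-\sum_{t<l}(t'\ l')\,W_{l-1}.$$
Thus $\|W_lQ_j\|\le(\Lambda+l-1)\|W_{l-1}Q_j\|$, and so $\|W_LQ_j\|\le\Lambda^{\overline L}$. For every unit vector $\phi\in(\mathbb C^d)^{\otimes L}$, permutation invariance gives
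$$j^{\underline L}\,\langle\phi|\omega^{(L)}|\phi\rangle=\operatorname{tr}\big(W_L(\omega\otimes|\phi\rangle\langle\phi|)\big)\le\Lambda^{\overline L}\operatorname{tr}\omega.\qquad∎$$
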